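# Noise vs Information Trade-off in Contractive Ensemble Kalman Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear Gaussian setting, stochastic ensemble Kalman filters (EnKF) forget a non-Gaussian initial ensemble, whereas the noise-free filter does not. This paper asks how much of the noise is necessary if the control law may be nonlinear and may read $k$ ensemble averages. The laws considered are Lipschitz, act on standardized particles, and reproduce the Kalman mean and covariance. They must contract toward the Gaussian at a prescribed rate, with no prefactor. For a scalar state and contraction in Wasserstein distance, the least noise is $(3+o(1))k^{-2}$ times that of the linear filter with the same rate. With independent particle noises, the corresponding factor for the large-ensemble steady-state error of the variance is $(4.649\ldots+o(1))k^{-2}$. For a state of dimension $d$ and contraction in relative entropy, the least noise is $k^{-2/d}$ times that of the linear filter, up to universal constants. Halving it then takes exponentially many averages in $d$.

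## 1. Introduction

A state $X_t\in\mathbb R^d$ is observed through a process $Z_t$ according to
$$
dX_t=AX_t\,dt+\sigma_B\,dB_t,\qquad dZ_t=HX_t\,dt+dW_t. \tag{1}
$$
The Brownian motions $B,W$ and the initial state $X_0\sim N(m_0,\Sigma_0)$, $\Sigma_0\succ0$, are independent. The posterior is $N(m_t,\Sigma_t)$, where
$$
\begin{aligned}
dm_t&=Am_t\,dt+\Sigma_tH^\top(dZ_t-Hm_t\,dt)=:\mathcal T_t(m_t,\Sigma_t),\\
\dot\Sigma_t&=A\Sigma_t+\Sigma_tA^\top+\sigma_B\sigma_B^\top-\Sigma_tH^\top H\Sigma_t=:\mathrm{Ricc}(\Sigma_t).
\end{aligned}\tag{2}
$$

An EnKF simulates $N$ interacting copies of a *mean-field process* $\bar X_t$. The process is *exact* if its conditional distribution $\bar\pi_t$, started from the prior, equals the posterior. For $d=1$, Taghvaei, Mehta and Georgiou [1] studied the exact processes
$$
d\bar X_t=\mathcal T_t(\bar m_t,\bar\Sigma_t)+G_t(\bar X_t-\bar m_t)\,dt+r_t\,d\bar B_t+q_t\,d\bar W_t. \tag{3}
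$$
Here $\bar m_t,\bar\Sigma_t$ are the mean and variance of $\bar\pi_t$, and $2G_t\bar\Sigma_t+r_t^2+q_t^2=\mathrm{Ricc}(\bar\Sigma_t)$. Let $\tilde\pi_t=N(\bar m_t,\bar\Sigma_t)$. When $r_t^2+q_t^2=2\gamma\bar\Sigma_t$, their stability estimate in the 2-Wasserstein distance reads
$$
\mathcal W_2(\bar\pi_t,\tilde\pi_t)\le e^{-\gamma t}(\bar\Sigma_t/\bar\Sigma_0)^{1/2}\,\mathcal W_2(\bar\pi_0,\tilde\pi_0). \tag{4}
$$
Thus one parameter sets both the noise and the rate of forgetting. The optimal transport filter [2] has $\gamma=0$ and is not stable.

The filters (3) read only two numbers from the ensemble. A filter that reads more could correct some deviations by feedback and reserve noise for the others. *What is the least noise with which (4) can be achieved, if the control law reads $k$ ensemble averages?*

The answer is summarized in Table 1 and developed as follows.

(i) Section 2 defines exact mean-field processes that use $k$ averages.

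(ii) Section 3 bounds the noise of every stable scalar law below by a quantization error, and finds the sharp asymptotics of the least noise.

(iii) Section 4 computes the steady-state error of the scalar particle system.

(iv) Section 5 treats every dimension, with stability measured in relative entropy. The linear filter turns out to be asymptotically optimal when $\log k=o(d)$.

**Table 1.** Least cost with $k$ averages, relative to the linear filter with the same contraction rate.

| State | Contraction in | Cost | Least value |
|---|---|---|---|
| scalar | $\mathcal W_2$ | noise | $(3+o(1))k^{-2}$ |
| scalar | $\mathcal W_2$ | variance error as $N\to\infty$ | $(4.649\ldots+o(1))k^{-2}$ |
| any $d$ | relative entropy | noise | $\asymp k^{-2/d}$ |
| $d\to\infty$, $\log k=o(d)$ | relative entropy | noise | $1-o(1)$ |

Three lines of work are closest. The first analyzes given linear filters; see [4] for a survey. Hoffmann, Park and Stuart [3] recently proved a vector-valued contraction like (4) for the perturbed-observation filter. In the second, Kalise, Moschen and Pavliotis [5, 6] stabilize mean-field dynamics on a torus at any prescribed rate by feeding back finitely many moments. Their noise is fixed and their stability is local. In the third, Cui, Tong and Zahm [7] maximize the spectral gap of a reversible diffusion at a given average noise, without feedback. Here noise and feedback are optimized together, the contraction is global, and there is a matching lower bound.

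Several ideas in the proofs are borrowed. Testing a law on inputs it cannot distinguish is standard in information-based complexity [8], and the cube-root allocation of cells comes from quantization theory [9]. The moment feedback in Appendix B has the form used in [5, 6], and the dissipation formula there extends the scalar constant-diffusion case of [10]. Appendix C restarts the coupling of [12] over time blocks, as in [6]. Appendix D splits entropy into two scales, as in [11].

**Notation:** $\mu=N(0,I_d)$, with density $\varphi$ and distribution function $\Phi$ when $d=1$. Write $\nu(f)=\int f\,d\nu$. A *shape* is a distribution with zero mean and identity covariance, and $\mathcal S$ is the set of shapes.

## 2. Construction of the mean-field process

A *control law* is a drift $b(x,\nu)\in\mathbb R^d$ and a matrix $\sigma(x,\nu)\in\mathbb R^{d\times d}$, defined for $\nu\in\mathcal S$. Put $a=\frac12\sigma\sigma^\top$, and let $b_*,\sigma_*,a_*$ be the values at $\nu=\mu$. Every law in this paper is required to satisfy the following.

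**Assumption I:**

(a) $\sigma$ is bounded and, for some $C$ depending on the law,
$$|b(x,\nu)-b(y,\nu')|+|\sigma(x,\nu)-\sigma(y,\nu')|\le C|x-y|+C(1+|x|)\mathcal W_2(\nu,\nu').$$

(b) For every $\nu\in\mathcal S$, the coefficients at $\nu$ satisfy $\nu(b)=0$ and $\nu(bx^\top+xb^\top+2a)=0$.

(c) $\mu$ is invariant for the diffusion with generator $\mathcal L_*=\mathrm{tr}(a_*\nabla^2)+b_*\cdot\nabla$.

Fix $\gamma>0$, and let $(\bar m_t,\bar\Sigma_t)$ solve (2) with $\bar\Sigma_0\succ0$. With $\xi_0,\bar B$ independent of the observations, define
$$
d\xi_t=b(\xi_t,\nu_t)\,dt+\sigma(\xi_t,\nu_t)\,d\bar B_t,\quad \nu_t=\mathrm{Law}(\xi_t),\qquad
\bar X_t=\bar m_t+\bar\Sigma_t^{1/2}\xi_{\gamma t}. \tag{5}
$$

**Proposition 1.** *For each $\nu_0\in\mathcal S$, (5) has a unique solution with $\nu_t\in\mathcal S$, and $\nu_t$ is $\mathcal W_2$-continuous in $\nu_0$. The process $\bar X_t$ has conditional mean $\bar m_t$ and covariance $\bar\Sigma_t$, and it is exact.*

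To see this, let $\nu$ have mean $m$, covariance $S^2$ with $S\succ0$, and standardized version $\hat\nu$. Extend the drift by $b(x,\nu)=S\,b(S^{-1}(x-m),\hat\nu)$, extend $\sigma$ likewise, and cut both off away from $(m,S)=(0,I_d)$. Condition (a) persists, so Picard iteration and Gronwall's lemma give existence, uniqueness and continuity. By (b), $\nu_t$ stays in $\mathcal S$. By (c), $\nu_0=\mu$ implies $\nu_t=\mu$.

For $d=1$, the process has the feedback form
$$
d\bar X_t=\mathcal T_t(\bar m_t,\bar\Sigma_t)+\frac{\mathrm{Ricc}(\bar\Sigma_t)}{2\bar\Sigma_t}(\bar X_t-\bar m_t)\,dt+\bar\Sigma_t^{1/2}\big(\gamma b\,dt+\sqrt\gamma\,\sigma\,d\bar B_t\big), \tag{6}
$$
after rescaling $\bar B$. Here $b,\sigma$ are evaluated at the standardized particle and its distribution. The first two terms are the optimal transport filter.

**Information.** The mean and covariance take $p=d(d+3)/2$ averages. A law has *order* $k\ge p$ if it depends on $\nu$ only through $k-p$ further averages $\nu(f_{p+1}),\dots,\nu(f_k)$. Each $f_j$ is measurable with at most quadratic growth. It may depend on the values of the preceding averages, just as the variance depends on the mean.

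**Noise.** The *noise level* of a law is $\eta=\mu(\mathrm{tr}\,a_*)/d$. In (6) with Gaussian initialization, $\bar X_t-\bar m_t$ has mean squared displacement $2\gamma\bar\Sigma_t\eta\,h+o(h)$ over a step $h$. So $\eta$ also measures the incremental transport cost that the filter of [2] minimizes.

The *linear law* $b=-x$, $\sigma=\sqrt2\,I_d$ has order $p$ and $\eta=1$. For $d=1$ it gives (3) with $r_t^2+q_t^2=2\gamma\bar\Sigma_t$.

## 3. Stability of the mean-field process

Let $d=1$. A law is *$\mathcal W_2$-stable* if
$$
\mathcal W_2(\nu_t,\mu)\le e^{-t}\,\mathcal W_2(\nu_0,\mu)\qquad\text{for all }\nu_0\in\mathcal S,\ t\ge0. \tag{7}
$$
This is exactly (4) for the process (6). For the weights $\omega=1$ and $\omega=x^2$, let $\eta_k(\omega)$ be the infimum of $\mu(\omega a_*)$ over $\mathcal W_2$-stable laws of order $k$. The first weight gives the noise level, and the second is used in Section 4.

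Let $D_n=\min_{y_1,\dots,y_n}\mu(\min_j|x-y_j|^2)$ be the error of the best $n$-point quantizer of $\mu$.

**Proposition 2.** *Let $d=1$, and consider laws satisfying Assumption I.*

*(i) For every $k\ge2$, $\ \eta_k(1)\ge D_{k+1}\ge(k+1)^{-2}$.*

*(ii) For both weights,*
$$
\lim_{k\to\infty}k^2\eta_k(\omega)=\frac1{2\sqrt3\,\pi}\Big(\int(\omega\varphi)^{1/3}dx\Big)^3. \tag{8}
$$
*The limit is $3$ for $\omega=1$, and $18\,\Gamma(5/6)^3\pi^{-3/2}=4.649\ldots$ for $\omega=x^2$.*

The lower bounds are proved in Appendix A and the upper bound in Appendix B.

The lower bounds start from the shapes that the law mistakes for $\mu$. Let $f_1,\dots,f_k$ be the functions it selects when $\nu=\mu$, the first $p$ being the monomials of degree one and two. Define
$$
\mathcal F=\{\nu:\ \nu(f_j)=\mu(f_j),\ j=1,\dots,k\}\subset\mathcal S .
$$
By induction on $j$, the law selects the same functions at every $\nu\in\mathcal F$, so its coefficients there are $b_*,\sigma_*$. These shapes must be contracted without help from the feedback. As a result, the line splits into at most $k+1$ cells, each of which the noise has to mix by itself.

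The matching law feeds back a smoothed histogram of the ensemble, and uses just enough noise to mix within each bin.

**Remark 1.** If $a_*=0$ and $d=1$, invariance of $\mu$ forces $b_*=0$. Every element of $\mathcal F$ is then an equilibrium. So the instability of the optimal transport filter is shared by every noise-free scalar law of finite order.

**Remark 2.** Like (4), condition (7) has no prefactor. The lower bounds use this, and are not claimed for estimates of the form $Ce^{-t}$ with $C>1$.

## 4. Particle system and error analysis

Let the state and observation be scalar. The particles obey
$$
\begin{aligned}
dX^i_t={}&\mathcal T_t(m^N_t,\Sigma^N_t)+\frac{\mathrm{Ricc}(\Sigma^N_t)}{2\Sigma^N_t}(X^i_t-m^N_t)\,dt\\
&+(\Sigma^N_t)^{1/2}\big(\gamma\, b(\xi^i_t,\nu^N_t)\,dt+\sqrt\gamma\,\sigma(\xi^i_t,\nu^N_t)\,dB^i_t\big),
\end{aligned}\tag{9}
$$
with independent $B^1,\dots,B^N$. Here $m^N_t,\Sigma^N_t$ are the empirical mean and variance, both normalized by $N$. Also $\xi_t^i=(X^i_t-m^N_t)/(\Sigma^N_t)^{1/2}$ and $\nu^N_t=N^{-1}\sum_i\delta_{\xi^i_t}$.

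**Assumption II:** $\sigma_B\ne0$ and $H\ne0$.

Put $\lambda_0=(A^2+H^2\sigma_B^2)^{1/2}$ and $\Sigma_\infty=(A+\lambda_0)/H^2$.

**Proposition 3.** *Suppose Assumptions I–II hold and the law is $\mathcal W_2$-stable. For each $N$, start (9) from any deterministic ensemble with positive variance. Then*
$$
\lim_{N\to\infty}\limsup_{t\to\infty}\mathbb E\,\mathcal W_2^2(\nu^N_t,\mu)=0, \tag{10}
$$
$$
\lim_{N\to\infty}\limsup_{t\to\infty}\Big|N\,\mathbb E|\Sigma^N_t-\Sigma_t|^2-\frac{2\gamma\Sigma_\infty^2}{\lambda_0}\,\mu(x^2a_*)\Big|=0. \tag{11}
$$

The proof is in Appendix C. Combined with Proposition 2, it has two consequences.

(i) Among stable laws of order $k$, the infimum of the error constant in (11) is $2\gamma\Sigma_\infty^2\eta_k(x^2)/\lambda_0$. It is positive for every $k$, by (8) and monotonicity in $k$. The trade-off of [1] therefore persists at every finite order.

(ii) The linear filter has constant $2\gamma\Sigma_\infty^2/\lambda_0$. With $k$ averages it can be multiplied by $(4.649\ldots+o(1))k^{-2}$, and by nothing asymptotically smaller, while (4) is kept unchanged.

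**Remark 3.** The limit $N\to\infty$ is taken for a fixed law. The gains in Appendix B depend on $k$, and no estimate is given of how large $N$ must be. Noise that is correlated across particles, such as the random rotations of [13], is not covered by Proposition 3.

## 5. Vector-valued case

The scalar proofs rely on monotone transport maps. For general $d$, non-Gaussianity is measured instead by the relative entropy $\mathrm{KL}(\nu)=\nu(\log\frac{d\nu}{d\mu})$. A law is *entropy-stable* if
$$
\mathrm{KL}(\nu_t)\le e^{-2t}\,\mathrm{KL}(\nu_0)\qquad\text{for all }\nu_0\in\mathcal S,\ t\ge0 .
$$
Equivalently, the entropy of $\bar\pi_t$ relative to $\tilde\pi_t$ contracts at rate $2\gamma$. The linear law has this property by the Gaussian logarithmic Sobolev inequality. Let $\eta_{k,d}\le1$ be the infimum of the noise level over entropy-stable laws of order $k$.

**Proposition 4.** *Consider laws satisfying Assumption I. There is a universal constant $C$ such that, for all $d\ge1$ and $k\ge d(d+3)/2$,*
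$$
\eta_{k,d}\,e^{1-\eta_{k,d}}\ge(k+1)^{-2/d},\qquad \eta_{k,d}\le Ck^{-2/d}. \tag{12}
$$
*In particular,*
$$
\eta_{k,d}\ge\max\Big\{e^{-1}(k+1)^{-2/d},\ 1-2\sqrt{\log(k+1)/d}\Big\}.
$$

The proof is in Appendix D. The lower bound allows non-reversible drifts and does not depend on the Lipschitz constant of the law.

By (12), halving the noise of the linear filter requires $k+1\ge1.1^d$. Feeding back all moments up to a fixed degree saves a fraction of the noise that vanishes as $d\to\infty$.

## 6. Conclusion

For the contractive filters studied here, noise substitutes for information about the ensemble, at an exchange rate set by quantization. In the scalar case, reading more averages lowers the noise quadratically. In high dimension, under entropy contraction, the linear EnKF cannot be improved by a constant factor without exponentially many averages. The vector-valued problem in Wasserstein distance, and the effect of a prefactor in (7), are left open.

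## Appendix A. Proof of Proposition 2: lower bounds

Let $P=\varphi\circ\Phi^{-1}$ on $(0,1)$. Then
$$PP''=-1,\qquad c_*:=\int_0^1P^2\,ds=\int\varphi^3dx=\frac1{2\sqrt3\,\pi}.$$
Fix a $\mathcal W_2$-stable law of order $k$, and put $\hat a=a_*\circ\Phi^{-1}$.

**Step 1: a quadratic inequality.** For $U\in C_c^\infty(0,1)$, put $g=-U'\circ\Phi$ and $v=(U\circ\Phi)/\varphi$. Suppose $U$ satisfies the $k$ linear constraints $\mu(gf_j)=0$. Then $\nu_0=(1+\epsilon g)\mu\in\mathcal F$ for small $\epsilon$.

The optimal map from $\nu_0$ to $\mu$ is $\Phi^{-1}(\Phi-\epsilon U\circ\Phi)=:x-u'(x)$. Here $u'=\epsilon v+O(\epsilon^2)$ in $C^1$, with support in a fixed compact set. Since $u$ is a Kantorovich potential, duality and (7) give
$$
\nu_t(u)-\nu_0(u)\le\tfrac12\mathcal W_2^2(\nu_t,\mu)-\tfrac12\mathcal W_2^2(\nu_0,\mu)\le\tfrac12(e^{-2t}-1)\mathcal W_2^2(\nu_0,\mu).
$$
Divide by $t$ and let $t\downarrow0$. By Itô's formula,
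$$\nu_0(\mathcal L_*u)\le-\mathcal W_2^2(\nu_0,\mu)=-\epsilon^2\mu(v^2)+O(\epsilon^3).$$
Invariance gives $\mu(a_*w'+b_*w)=0$ for $w\in C_c^\infty(\mathbb R)$. Apply this to $w=u'$ and then to $w=gv$:
$$
\nu_0(\mathcal L_*u)=\epsilon^2\mu\big(g(a_*v'+b_*v)\big)+O(\epsilon^3)=-\epsilon^2\mu(a_*g'v)+O(\epsilon^3).
$$
Since $g'v=-(UU'')\circ\Phi$, every $U$ satisfying the constraints obeys
$$
\mathcal Q(U):=\int_0^1\big(-\hat a\,UU''-U^2/P^2\big)\,ds\ge0. \tag{13}
$$

**Step 2: a partition.** Call an open interval *good* if $\mathcal Q\ge0$ for all smooth functions compactly supported in it, and *bad* otherwise. There are no $k+1$ disjoint bad intervals. Otherwise, some nonzero combination of $k+1$ disjointly supported functions with $\mathcal Q<0$ would satisfy the constraints and contradict (13).

Fix $\epsilon>0$ and put $s_0=0$. Given $s_j$, let $t_j\in[s_j,1]$ be maximal with $(s_j,t_j)$ good. It exists because test functions have compact support and the empty interval is good. If $t_j<1$, put $s_{j+1}=\min(1,t_j+\epsilon)$. The intervals $(s_j,s_{j+1})$ are bad and disjoint, so $t_j=1$ for some $j\le k$.

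Let $\epsilon\to0$ along a subsequence on which the endpoints converge. The limit intervals are good, again by compact support. Hence at most $k$ points cut $(0,1)$ into good intervals.

**Step 3: the cost of a good interval.** Let $E=(s_0,s_0+l)$ be good, and put $U_0(s)=lP((s-s_0)/l)$, so that $U_0U_0''=-1$. Let $\zeta$ be smooth and convex, vanishing near $0$, with $0\le\zeta'\le1$. Then $U=\zeta(U_0)$ belongs to $C_c^\infty(E)$, and
$$-UU''\le U\zeta'(U_0)/U_0\le1.$$
Use $\mathcal Q(U)\ge0$ and let $\zeta$ tend to the identity:
$$
\int_E\hat a\,ds\ge\int_EU_0^2/P^2\,ds. \tag{14}
$$

**Step 4: summation.** The map $S(z)=\Phi^{-1}(s_0+l\Phi(z))$ sends $\mu$ to $\mu$ conditioned on $\Phi^{-1}(E)$. The right side of (14) equals $l\,\mu(S'^2)$. By the Gaussian Poincaré inequality, this is at least $l\,\mathrm{Var}_\mu(S)$. Summing over the partition gives $\mu(a_*)\ge D_{k+1}$. The inequality $D_n\ge n^{-2}$ is the Gaussian rate-distortion bound [9]. This proves (i).

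For (ii), fix disjoint open intervals $E_1,\dots,E_M$ with closures in $(0,1)$. Put $w_m=\inf_{E_m}(\omega\circ\Phi^{-1})/\sup_{E_m}P^2$. Step 2 cuts these intervals into at most $k+M$ good pieces. By (14), a piece of length $l$ in $E_m$ contributes at least $c_*w_ml^3$ to $\mu(\omega a_*)$. Hölder's inequality gives
$$
\mu(\omega a_*)\ge\frac{c_*}{(k+M)^2}\Big(\sum_m|E_m|\,w_m^{1/3}\Big)^3 .
$$
Take the infimum over laws, let $k\to\infty$, and then refine and enlarge the family $(E_m)$. The sum tends to $\int(\omega\varphi)^{1/3}dx$, which proves the lower bound in (8). The cube of this integral is $6\sqrt3\,\pi$ for $\omega=1$, and $18\sqrt3\,\pi\,\mu(|x|^{2/3})^3$ for $\omega=x^2$. These give the stated constants. ∎

## Appendix B. Proof of Proposition 2: upper bound

Call a shape *regular* if it has a positive Schwartz density $\rho$ with $|\log\rho|\le C(1+|x|^2)$. Regular shapes have finite Fisher information and are dense in $\mathcal S$.

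The laws constructed here and in Appendix D preserve regularity, locally uniformly in time. Indeed, once $\nu_t$ is substituted, their coefficients have bounded spatial derivatives of every positive order. They generate a stochastic flow $\Xi_t$, and $\rho_t=\mathbb E[\rho_0(\Xi_t^{-1})\det\nabla\Xi_t^{-1}]$. The standard moment bounds for the flow [14] give the decay, and Jensen's inequality gives the lower bound on $\log\rho_t$.

Write $\mathcal L_0=\Delta-x\cdot\nabla$ for the Ornstein–Uhlenbeck generator.

**Step 1: a dissipation formula.** Let $\nu$ be regular, and let $T$ be the increasing map from $\nu$ to $\mu$. Put $v=x-T$, $\mathcal W=\mathcal W_2(\nu,\mu)$ and
$$
\psi(x)=\int_{T(x)}^x(x-y)\varphi(y)\,dy=x(\Phi-\Phi\circ T)+\varphi-\varphi\circ T\ \ge0 .
$$
By Fubini's theorem, $2\int\psi\,dx=\mathcal W^2$. Since $\rho=\varphi(T)(1-v')$, differentiation gives $\psi'=\Phi-\Phi\circ T-v\rho$, and then
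$$v(\rho'+x\rho)=\varphi(T)v'^2-\psi''-x\psi'+\psi.$$
Let $c\ge0$ be smooth and constant for large $|x|$, and put $\mathcal Ac=c+\frac12(xc'-c'')$. Integration by parts yields
$$
J_c:=\int c\,v(\rho'+x\rho)\,dx=\int c\,\varphi(T)v'^2\,dx+2\int(\mathcal Ac)\,\psi\,dx. \tag{15}
$$
To justify this, multiply $c$ by cutoffs $\zeta(x/M)$ increasing to $1$. Use monotone convergence for the gradient term and dominated convergence for the other two. In particular, $J_1\ge\mathcal W^2$.

**Step 2: the noise profile in a cell.** For a $1$-periodic function $\alpha$, put $\mathcal E_\alpha(V)=\int(\alpha V'^2+\alpha'VV')\,ds$.

*Claim. For each $\epsilon>0$ there are a smooth positive $1$-periodic $\alpha$ with $\int_0^1\alpha\le c_*+\epsilon$, and constants $\delta\in(0,\frac14)$ and $K_0$, such that*
$$
\mathcal E_\alpha(V)\ge\int V^2+\delta\int V'^2-K_0\sum_{j\in\mathbb Z}V(s_j)^2 \tag{16}
$$
*for all $V\in C_c^1(\mathbb R)$ and all points with $|s_j-j|\le\delta$.*

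Let $Y=2\int_0^\infty e^{-2t}e^{t\mathcal L_0}(\varphi^2)\,dt$. This function is smooth, even and positive, with $(2-\mathcal L_0)Y=2\varphi^2$ and $\mu(Y)=c_*$. After the change of variable $s=\Phi(x)$, the equation says that $\alpha_0=Y\circ\Phi^{-1}$ and $f=P$ satisfy
$$(\alpha_0f')'+\tfrac12\alpha_0''f=-f.$$

Restrict both functions to $[\tau,1-\tau]$, rescale that interval to $[0,1]$, and divide $\alpha_0$ by $(1-2\tau)^2$. The equation is preserved, and both functions are now smooth and positive on $[0,1]$. Also $\alpha_0(0)=\alpha_0(1)$ and $\int_0^1\alpha_0\le c_*(1-2\tau)^{-3}$. The equation implies
$$
\alpha_0V'^2+\alpha_0'VV'-V^2=\alpha_0\big(V'-Vf'/f\big)^2+\big[(\alpha_0f'/f+\alpha_0'/2)V^2\big]'.
$$
Extending $\alpha_0$ periodically and integrating gives $\mathcal E_{\alpha_0}(V)\ge\int V^2-C\sum V(j)^2$.

Replacing $\alpha_0$ by $(1+\tau)\alpha_0+\tau$ adds $\tau\|V\|_{H^1}^2$ to the right side, with a larger $C$. Since $|\mathcal E_\beta(V)|\le C\|\beta\|_{H^1(0,1)}\|V\|^2_{H^1}$ for periodic $\beta$, a sufficiently fine mollification $\alpha$ keeps half of this gain. Finally,
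$$V(j)^2\le2V(s_j)^2+2\delta\int_{j-\delta}^{j+\delta}V'^2.$$
Choosing first $\tau$ and then $\delta$ small proves the claim.

**Step 3: the noise on the line.** Fix a smooth positive probability density $\ell$, proportional to $x^{-2}$ for large $|x|$, with distribution function $\Lambda$. Let $n$ be large and $R=\log n$. Choose two smooth functions, bounded together with their derivatives uniformly in $n$:

- $a_\infty$ is nondecreasing in $|x|$, equals $0$ for $|x|\le R$, and equals $1$ for $|x|\ge R+1$.
- $\chi$ equals $1$ for $|x|\le R-1$, is at least $1$ for $|x|\le R+1$, and vanishes for $|x|\ge R+2$. It is large enough on $R\le|x|\le R+1$ that $\chi^2+\mathcal Aa_\infty\ge1$ everywhere.

The last requirement can be met uniformly in $n$ because $xa_\infty'\ge0$. Define
$$
a_1=\frac{\chi^2\,\alpha(n\Lambda)}{(n\ell)^2},\qquad \bar a=(1+n^{-1/2})(a_1+a_\infty).
$$
For $1\le j<n$, choose a smooth $\phi_j$ whose derivative is a probability density supported in the window $\{|n\Lambda-j|\le\delta\}$. Put $\theta_j=\nu(\phi_j)-\mu(\phi_j)$.

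*Claim. For large $n$ there is $K=K(n)>0$ such that every regular $\nu$ satisfies*
$$
J_{\bar a}\ge(1-K|\theta|)\,\mathcal W^2-K|\theta|^2. \tag{17}
$$

Below, $\tilde O$ hides powers of $\log n$ and is uniform in $\nu$. Since $\theta_j=\int\phi_j'(\Phi-\Phi\circ T)\,dx$, the $j$th window contains a point $y_j$ with $\Phi(y_j)-\Phi(T(y_j))=\theta_j$. So there are $r_n,C_n>0$ such that $|\theta|\le r_n$ implies
$$|v(y_j)|\le C_n|\theta_j|\le1/n.$$

Suppose first that $|\theta|\le r_n$. Each $x$ with $|x|\le R+2$ lies between consecutive points $y_j$ that are $\tilde O(1/n)$ apart. As $T$ is increasing, $v=\tilde O(1/n)$ on this interval. The next pointwise estimates hold there.

Write $2\psi=w^2$, where $w=v\,\Upsilon(x,v)$ and $\Upsilon^2=2\int_0^1t\varphi(x-tv)\,dt$. Then $\Upsilon=\sqrt{\varphi(T)}\,(1+\tilde O(1/n))$, and both partial derivatives of $\log\Upsilon$ are $\tilde O(1)$. Hence
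$$\sqrt{\varphi(T)}\,v'=(1+\tilde O(1/n))\,w'+\tilde O(1)\,w.$$
Define $V$ by $\chi w=\sqrt{n\ell}\;V(n\Lambda)$, with $V=0$ outside $(0,n)$. Then $\int V^2ds=\int\chi^2w^2dx$, and
$$\chi\sqrt{\varphi(T)}\,v'=(1+\tilde O(1/n))\,(n\ell)^{3/2}V'(n\Lambda)+\tilde O(1)\,w.$$
Square this using $(y+z)^2\ge(1-\frac1n)y^2-nz^2$, multiply by $\alpha(n\Lambda)/(n\ell)^2$, and integrate:
$$\int a_1\varphi(T)v'^2dx\ge(1-\tilde O(1/n))\int\alpha V'^2ds-\tilde O(1/n)\,\mathcal W^2.$$
Direct differentiation gives $\mathcal Aa_1=-\frac12\chi^2\alpha''(n\Lambda)+\tilde O(1/n)$. So (15) yields
$$J_{a_1}\ge\mathcal E_\alpha(V)-\tilde O(1/n)\Big(\int V'^2ds+\mathcal W^2\Big).$$

Apply (16) with $s_j=n\Lambda(y_j)$ for $1\le j<n$, and $s_j=j$ otherwise. For large $n$, the term $\delta\int V'^2$ absorbs the first error. Enlarging $C_n$ as needed,
$$J_{a_1}\ge\int\chi^2w^2dx-\tilde O(1/n)\,\mathcal W^2-C_n|\theta|^2 .$$
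By (15), $J_{a_\infty}\ge\int(\mathcal Aa_\infty)w^2dx$. Adding the two bounds and multiplying by $1+n^{-1/2}$ gives $J_{\bar a}\ge\mathcal W^2-2C_n|\theta|^2$ for large $n$.

If instead $|\theta|>r_n$, then (15) gives $J_{\bar a}\ge-\|\mathcal A\bar a\|_\infty\mathcal W^2$. So (17) holds in both cases with $K=\max\{2C_n,(1+\|\mathcal A\bar a\|_\infty)/r_n\}$.

**Step 4: the control law.** Put $C_\phi=\frac12(\sum_j\|\phi_j''\|_\infty^2)^{1/2}$, and define
$$
b^0=\bar a'-x\bar a-K\sum_j\theta_j\phi_j',\qquad\beta_0=\nu(b^0),\qquad\beta_1=\nu(xb^0+\bar a),
$$
$$
\kappa=K(1+C_\phi)|\theta|+\tfrac12|\beta_1|,\qquad b=b^0-\beta_0-(\beta_1+\kappa)x,\qquad\sigma=\sqrt{2(\bar a+\kappa)}.
$$
This law reads the mean, the variance, $\theta$, $\beta_0$ and $\beta_1$, so it has order $n+3$.

The quantities $\theta,\beta_0,\beta_1,\kappa$ are bounded and $\mathcal W_2$-Lipschitz on $\mathcal S$, and $\inf\bar a>0$. This gives Assumption I(a). Condition (b) holds by the choice of $\beta_0,\beta_1$. All four quantities vanish at $\mu$, which gives (c) and $a_*=\bar a$.

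For regular initial data, $\rho_t$ solves the continuity equation with velocity
$$-(\bar a+\kappa)(\rho'/\rho+x)-K\sum_j\theta_j\phi_j'-\beta_0-\beta_1x.$$
For almost every $t$, the derivative of $\frac12\mathcal W^2$ is the $L^2(\nu_t)$ inner product of this velocity with $v$ [15, Theorem 8.4.7]. Since $\nu\in\mathcal S$, we have $\nu(v)=0$ and $\nu(xv)=\frac12\mathcal W^2$. Taylor's formula applied to $\theta_j=\nu(\phi_j-\phi_j\circ T)$ gives $|\nu(v\phi_j')-\theta_j|\le\frac12\|\phi_j''\|_\infty\mathcal W^2$. Therefore
$$
\frac d{dt}\frac{\mathcal W^2}2\le-J_{\bar a}-\kappa J_1-K|\theta|^2+\Big(KC_\phi|\theta|+\frac{|\beta_1|}2\Big)\mathcal W^2\le-\mathcal W^2,
$$
by (17) and $J_1\ge\mathcal W^2$. This proves (7) for regular shapes, and Proposition 1 extends it to all of $\mathcal S$.

**Step 5: the cost.** Since $\mu(\omega a_\infty)=o(n^{-2})$, averaging the periodic factor gives
$$n^2\mu(\omega\bar a)\to\Big(\int_0^1\alpha\Big)\int\omega\varphi\,\ell^{-2}dx.$$
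Take $\ell$ proportional to a smooth majorant of $(\omega\varphi)^{1/3}$ that has the required tails and nearly the same integral. The last integral is then at most $(\int(\omega\varphi)^{1/3})^3+\epsilon$. Letting $\epsilon\to0$ proves the upper bound in (8). ∎

## Appendix C. Proof of Proposition 3

Let $\xi=(\xi^i)_{i\le N}$ and $S=\mathrm{diag}(\sigma(\xi^i,\nu^N))$. Itô's formula and Assumption I(b) give
$$
d\Sigma^N=\Big[\mathrm{Ricc}(\Sigma^N)-\frac{2\gamma}N\nu^N(a)\,\Sigma^N\Big]dt+\Sigma^NdM,\qquad d\langle M\rangle=\frac{8\gamma}N\nu^N(x^2a)\,dt, \tag{18}
$$
where $dM=2\sqrt\gamma\,N^{-1}\xi^\top S\,dB$. The process $\log\Sigma^N$ has bounded volatility. Its drift is bounded below when $\Sigma^N\le1$ and above when $\Sigma^N\ge1$. So $\Sigma^N$ stays positive and finite, and (9) is well posed.

**Proof of (10).** Let $\Pi_1$ and $\Pi$ be the orthogonal projections onto $\mathbf 1^\perp$ and $\{\mathbf 1,\xi\}^\perp$. Itô's formula gives the autonomous equation
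$$
d\xi=\gamma b\,dt+\sqrt\gamma\,\Pi S\,dB+\frac\gamma N\big[\big(\nu^N(a)+3\nu^N(x^2a)\big)\xi-\Pi_1S^2\xi\big]dt .
$$
The last drift has norm $O(N^{-1/2})$, and $(I-\Pi)S$ has Hilbert–Schmidt norm $O(1)$.

Let $\nu_t$ solve (5) from $\nu_0^N$. Let $\bar\xi^i$ start at $\xi_0^i$, be driven by $B^i$, and have coefficients $\gamma b(\cdot,\nu_{\gamma t})$ and $\sqrt\gamma\sigma(\cdot,\nu_{\gamma t})$. These processes are independent, and their laws average to $\nu_{\gamma t}$. Call their empirical distribution $\bar\nu^N_t$. Assumption I(a), the identity $|\xi|^2=N$ and Gronwall's lemma give, for fixed $t_0$,
$$
\mathbb E\,\mathcal W_2^2(\nu^N_{t_0},\nu_{\gamma t_0})\le C_{t_0}\Big(\frac1N+\sup_{t\le t_0}\mathbb E\,\mathcal W_2^2(\bar\nu^N_t,\nu_{\gamma t})\Big).
$$

The right side tends to zero uniformly in the initial ensemble. To see this, split the indices into two groups and use the joint convexity of $\mathcal W_2^2$.

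- Indices with $|\xi^i_0|>L$ form a fraction at most $L^{-2}$. Each has $\mathrm{Var}(\bar\xi_t^i)\le C_{t_0}$, because $\sigma$ is bounded and $b$ is Lipschitz. They contribute at most $2C_{t_0}L^{-2}$.
- The other indices have uniformly bounded fourth moments. By independence, their empirical distribution function has variance $O(1/N)$ at each point. So their contribution tends to zero uniformly, first in $\mathcal W_1$ and then in $\mathcal W_2$ by interpolation.

Let $N\to\infty$ and then $L\to\infty$ to obtain the uniform convergence.

Every shape is within $\sqrt2$ of $\mu$, so (7) gives $\mathcal W_2^2(\nu_{\gamma t_0},\mu)\le2e^{-2\gamma t_0}$. The Markov property at time $t-t_0$ now yields
$$\limsup_{N\to\infty}\,\sup_{t\ge t_0}\mathbb E\,\mathcal W_2^2(\nu^N_t,\mu)\le2e^{-2\gamma t_0}.$$
Letting $t_0\to\infty$ proves (10).

**Proof of (11).** Put $\Delta=\Sigma^N-\Sigma_\infty$. Then
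$$\mathrm{Ricc}(\Sigma^N)=-(H^2\Sigma^N+\lambda_0-A)\Delta=-2\lambda_0\Delta-H^2\Delta^2,\qquad\lambda_0-A>0.$$
The first expression and (18) give
$$\tfrac d{dt}\mathbb E\Delta^4\le-4(\lambda_0-A)\,\mathbb E\Delta^4+\tfrac CN\,\mathbb E(\Delta^2+\Delta^4).$$
Hence $\limsup_t\mathbb E\Delta^4\le CN^{-2}$ for large $N$. The second expression then gives, for large $t$,
$$
\tfrac d{dt}N\mathbb E\Delta^2=-4\lambda_0N\mathbb E\Delta^2+8\gamma\Sigma_\infty^2\,\mathbb E\,\nu^N_t(x^2a)+O(N^{-1/2}).
$$
The map $\nu\mapsto\nu(x^2a(\cdot,\nu))$ is bounded and $\mathcal W_2$-continuous on $\mathcal S$. Together with (10) and $\Sigma_t\to\Sigma_\infty$, this proves (11). ∎

## Appendix D. Proof of Proposition 4

For $\nu=h\mu$, put $\mathcal I(\nu)=\mu(\nabla h^\top a_*\nabla h/h)$. This functional is convex in $\nu$.

**Lower bound.** Fix an entropy-stable law of order $k$, and define $\mathcal F$ as in Section 3. For $\tau\in(0,1)$, let $\rho_y=N(y,\tau I_d)$.

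Suppose $\nu_0=h\mu\in\mathcal F$ is a finite mixture of the $\rho_y$. Then $h$ is a Schwartz function and $\log h$ has bounded Hessian. We have $\mathrm{KL}(\nu_t)\ge\nu_t(\log h)$, with equality at $t=0$. Stability and Itô's formula therefore give $\nu_0(\mathcal L_*\log h)\le-2\,\mathrm{KL}(\nu_0)$. Since $\mu(\mathcal L_*h)=0$, this says
$$
\mathcal I(\nu_0)\ge2\,\mathrm{KL}(\nu_0). \tag{19}
$$

Now take $y\sim N(0,(1-\tau)I_d)$, so that $\mathbb E\rho_y=\mu$. The gradient of $\log(d\rho_y/d\mu)$ at $x$ is $(y-(1-\tau)x)/\tau$. When $x\sim\rho_y$, this vector is independent of $x$, with distribution $N(0,\frac{1-\tau}\tau I_d)$. Hence
$$
\mathbb E\,\mathcal I(\rho_y)=\frac{1-\tau}\tau\,\eta\, d,\qquad\mathbb E\,\mathrm{KL}(\rho_y)=-\frac d2\log\tau .
$$

By the Richter–Tchakaloff theorem [16], the expectations of finitely many integrable functions are reproduced by some finitely supported probability measure. Apply it to the functions $\rho_y(f_j)$ and $F(y)=\mathcal I(\rho_y)-2\,\mathrm{KL}(\rho_y)$. On the resulting points $y_i$, minimize $\sum w_iF(y_i)$ over probability weights with $\sum w_i\rho_{y_i}\in\mathcal F$. This linear program has $k+1$ equality constraints. It therefore has a solution with at most $k+1$ nonzero weights, and its value is at most $\mathbb EF$.

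For this mixture $\nu_0$, convexity gives $\mathcal I(\nu_0)\le\sum w_i\mathcal I(\rho_{y_i})$. The inequalities $\nu_0\ge w_i\rho_{y_i}$ give $\mathrm{KL}(\nu_0)\ge\sum w_i\mathrm{KL}(\rho_{y_i})-\log(k+1)$. So (19) implies
$$
\frac{1-\tau}\tau\,\eta+\log\tau+\frac2d\log(k+1)\ge0 .
$$
Letting $\tau\to0$ excludes $\eta=0$. For $\eta<1$, the choice $\tau=\eta$ gives $\eta e^{1-\eta}\ge(k+1)^{-2/d}$. This passes to the infimum, and the case $\eta_{k,d}=1$ is trivial. The two stated consequences follow from $e^{1-\eta}\le e$ and $1-\eta+\log\eta\le-\frac12(1-\eta)^2$.

**Upper bound.** Let $n\ge4$ and $x_j=-\cot(\pi j/(n+1))$ for $1\le j\le n$. Let $\Theta$ be the distribution function of a smooth log-concave density supported on $[0,1]$. Put $\Theta_0=1$, $\Theta_n=0$, and $\Theta_j(x)=\Theta\big(\frac{x-x_j}{x_{j+1}-x_j}\big)$ for $1\le j<n$. The functions
$$\phi_j=\Theta_{j-1}-\Theta_j=\Theta_{j-1}(1-\Theta_j),\qquad 1\le j\le n,$$
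are smooth and log-concave, and they sum to one.

The probability measure proportional to $\phi_j\varphi$ satisfies a logarithmic Sobolev inequality $\mathrm{Ent}(h)\le\frac{c_j}2\int h'^2/h$. The Bakry–Émery criterion [18] gives $c_j\le1$. For a log-concave measure on an interval of length $L$, one may also take $c_j\le CL^2$ with $C$ universal [17].

For $1<j<n$, the support of $\phi_j$ has length at most $C(1+x^2)/n$ at each of its points $x$. On the two remaining supports, $1+x^2\ge n^2/C$. So for a universal $C_1$,
$$
c_j\le\bar a(x):=\frac{2z(x)}{1+z(x)}\quad\text{on }\operatorname{supp}\phi_j,\qquad z(x)=\frac{C_1(1+x^2)^2}{n^2}.
$$
Set $a=a_*=\mathrm{diag}(\bar a(x^{(1)}),\dots,\bar a(x^{(d)}))$, where $x^{(i)}$ are the coordinates of $x$. The noise level is at most $12C_1/n^2$.

For $J\in\{1,\dots,n\}^d$, define
$$\phi_J=\prod_i\phi_{J_i}(x^{(i)}),\qquad p_J=\mu(\phi_J),\qquad\mu_J=\phi_J\mu/p_J,\qquad\theta_J=\nu(\phi_J)-p_J.$$
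The inequalities above tensorize over the product measure $\mu_J$. Using also $\log s\le s-1$,
$$
\mathrm{KL}(\nu)=\sum_Jp_J\,\mathrm{Ent}_{\mu_J}(h)+\sum_J\nu(\phi_J)\log\frac{\nu(\phi_J)}{p_J}\le\frac12\mathcal I(\nu)+\sum_J\frac{\theta_J^2}{p_J}. \tag{20}
$$

The field $V_J=\int_0^\infty e^{-t}e^{t\mathcal L_0}\nabla\phi_J\,dt$ is bounded with all its derivatives, and $x\cdot V_J-\operatorname{div}V_J=\phi_J-p_J$. Define
$$
b^0=\operatorname{div}a-ax-2\sum_J\frac{\theta_J}{p_J}V_J,\qquad\beta_0=\nu(b^0),\qquad\beta_1=\nu\big(\tfrac12(b^0x^\top+xb^{0\top})+a\big),
$$
and take $b=b^0-\beta_0-\beta_1x$ and $\sigma=(2a)^{1/2}$. Assumption I holds as in Step 4 of Appendix B. Since $\beta_1$ is symmetric, the order is at most $n^d+2p$.

For regular initial data, differentiate the entropy and integrate by parts. The diffusion and the drift $\operatorname{div}a-ax$ together contribute $-\mathcal I$. An additional drift $c$ contributes $\nu(x\cdot c-\operatorname{div}c)$, which vanishes for affine $c$ because $\nu\in\mathcal S$. Thus, by (20),
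$$
\frac d{dt}\mathrm{KL}(\nu_t)=-\mathcal I(\nu_t)-2\sum_J\frac{\theta_J^2}{p_J}\le-2\,\mathrm{KL}(\nu_t).
$$
Any shape of finite entropy is a $\mathcal W_2$-limit of regular shapes with converging entropies: restrict it to a ball, run the Ornstein–Uhlenbeck flow briefly, and standardize. Proposition 1 and lower semicontinuity of the entropy then give entropy-stability.

Finally, $2p\le4^d$, so the order is at most $(2n)^d$. If $k\ge8^d$, take $n=\lfloor k^{1/d}/2\rfloor\ge k^{1/d}/4$. If $k<8^d$, the linear law already has $\eta=1\le64k^{-2/d}$. ∎
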